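# A Short Proof of the Square-Root Guarantees for Trip-Vehicle Assignment in Ride-Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RIDE-SHARING ASSIGNMENT PROBLEM, $m$ vehicles in a metric space must serve $n\le mk$ requests, at most $k$ each, with minimum total travel distance. For $n=mk$, Zhao, Xiao, and Su (AAAI 2026) obtained the approximation ratio $\min\{\mathcal O(\sqrt k),\mathcal O(\sqrt{n/k})\}$ from two separate structural arguments, one of them recursive. We derive both bounds from one elementary lemma, proved by sorting twice and walking back and forth. This gives the ratio $16\sqrt{\min\{k,n/k\}}+9$ in $\mathcal O(n^3)$ time. The only outside tools are the Goemans–Williamson forest algorithm and bipartite matching, both of which the original proof also uses. For $n<mk$, the same lemma recovers their ratio $\mathcal O(\sqrt k\log\max\{n,m\})$, using the same airport-and-railway subroutine as they do.

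## Introduction

A ride-sharing service has to decide which passengers travel together and which vehicle carries them. The first decision is the harder one, because a good group needs both its origins and its destinations to be close together.

The RIDE-SHARING ASSIGNMENT PROBLEM (RSAP) of Bei and Zhang (2018) models this task. An instance has $m$ vehicles, a capacity $k$, and $n\le mk$ requests in a metric space. Request $i$ has an origin $s_i$ and a destination $t_i$. A solution gives each request to one vehicle, with at most $k$ requests per vehicle. Each vehicle follows a *route*: a walk from its initial location that visits $s_i$ before $t_i$ for each of its requests $i$, and need not return. The total length of the routes is to be minimized.

### Related Work

Luo and Spieksma (2022) gave a $(2k-1)$-approximation. Luo et al. (2022) reached $\mathcal O(\sqrt k)$ when $n=mk$ and $k$ is a power of 2.

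The closest work is that of Zhao, Xiao, and Su (2026), abbreviated ZXS below. Their main theorem (Theorem 3 there) is the ratio $\min\{\mathcal O(\sqrt k),\mathcal O(\sqrt{n/k})\}$ for $n=mk$. The first bound rests on the existence of a cheap path partition in a product metric on the requests. The second rests on a divide-and-conquer procedure, SPLIT, which alternately halves paths of origins and paths of destinations. The proofs of both estimates are deferred to a full version, which we have not seen.

For the related dial-a-ride problem, Gupta et al. (2010) analyzed the product metric using the Erdős–Szekeres theorem. Zhao and Xiao (2026a, Lemma 3) bound tours in this metric by repeatedly removing monotone subsequences and solving a recurrence. They also obtain an analogue of the $\mathcal O(\sqrt{n/k})$ bound by decomposing a Steiner forest. We have not examined that decomposition, and it may overlap with the case $b=k$ of our Lemma 2.

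The idea behind Lemma 2 is classical in the plane. It underlies the strip tours of Few (1955), the region partitioning of Haimovich and Rinnooy Kan (1985), sort-tile packing (Leutenegger, Lopez, and Edgington 1997), and the folklore query ordering known as Mo's algorithm. We apply it to positions along a walk.

### Our Contributions

Our contribution is a simpler proof. From ZXS we keep the plan of forming groups and matching them to vehicles, as well as the auxiliary forest problems. None of their lemmas is assumed.

1. **Case $n=mk$.** Both square roots come from Lemma 2, which arranges $lb$ requests into $l$ groups of size $b$ at a loss of $2\sqrt l+1$. Taking $(l,b)=(k,1)$ gives $\mathcal O(\sqrt k)$. Taking $l\le m$ and $b=k$ gives $\mathcal O(\sqrt{n/k})$. No recursion or monotone subsequence is needed, and each route is simply one walk followed by another.
2. **Case $n<mk$.** The same lemma with $b=1$ gives the reduction to the airport and railway problem.

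| Step | ZXS | This paper |
|---|---|---|
| Loss of $\sqrt k$ | Lemmas 2 and 9 | Lemma 2 with $b=1$ |
| Loss of $\sqrt{n/k}$ | SPLIT and Lemma 7 | Lemma 2 with $b=k$ |
| Routing and assignment | Euler walks; Lemmas 1, 4, and 6 | Concatenation; Lemma 3 |

Table 1: The steps of the two proofs.

## Notation

Let $U$ be the set of vehicles, identified with their initial locations, and let $[n]=\{1,\dots,n\}$ be the set of requests. The origins form the set $S$ and the destinations form the set $T$. We call $s_i$ and $t_i$ the *endpoints* of request $i$. The $m+2n$ locations are treated as distinct points of a metric $w$, with zero distances allowed. The weight of a walk counts every traversal of an edge. *Shortcutting* a walk, that is, skipping some of its visits, does not increase its weight.

Fix an optimal solution, in which vehicle $u$ serves the set $R_u^*$ along the route $I_u^*$. Then $\mathrm{OPT}=\sum_u w(I_u^*)$. The *product metric* on requests is
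$$\hat w(i,j)=w(s_i,s_j)+w(t_i,t_j).$$

A *trip* for a group $R$ of requests is a pair of walks $(A,B)$ such that $A$ visits all origins of $R$ and $B$ visits all destinations of $R$. Its weight is $w(A)+w(B)$.

A family $\mathcal B$ of subsets of $X$ is *proper* if it contains $X$ and is closed under complements and disjoint unions. A *$\mathcal B$-forest* is a spanning forest on $X$ in which the vertex set of every tree belongs to $\mathcal B$.

**Lemma 1** (Goemans and Williamson 1995). *Let $X$ be a finite metric space and $\mathcal B$ a proper family with an $\mathcal O(|X|)$-time membership test. In $\mathcal O(|X|^2\log|X|)$ time, one can partition $X$ into tours whose vertex sets belong to $\mathcal B$ and whose total weight is at most 4 times the minimum weight of a $\mathcal B$-forest.*

This is their 2-approximation for the minimum $\mathcal B$-forest, followed by doubling and shortcutting each tree.

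We also use two facts about bipartite graphs (Schrijver 2003). Every $k$-regular bipartite multigraph with $k\ge1$ has a perfect matching. With $m$ vertices on each side, a minimum-cost perfect matching can be found in $\mathcal O(m^3)$ time.

## Algorithms for Case $n=mk$

### Sweeping and Matching

Our main lemma turns one walk into many trips.

**Lemma 2.** *Let a walk $W$ visit the endpoints of $lb$ requests, where $l,b\ge1$ are integers. Let $p$ be a positive odd integer and $q=\lceil l/p\rceil$. One can construct a partition of the requests into groups $R_1,\dots,R_l$ of size $b$, and two walks $A$ and $B$, such that:*

- *$A$ and $B$ are cut into consecutive subwalks $A_1,\dots,A_l$ and $B_1,\dots,B_l$, where $(A_j,B_j)$ is a trip for $R_j$;*
- *$w(A)=p\cdot w(W)$ and $w(B)=q\cdot w(W)$.*

*If $p$ is an odd integer nearest to $\sqrt l$, the trips have total weight at most $(2\sqrt l+1)\,w(W)$.*

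*Proof.* Fix one visit of $W$ to each endpoint. Sort the requests by the position of their origins on $W$. Cut this list into $q$ *strips* of $pb$ requests each, except that the last strip may have a smaller multiple of $b$. Cut $W$ into consecutive subwalks $W_1,\dots,W_q$ so that $W_h$ contains the origins of strip $h$.

The walk $B$ traverses all of $W$ back and forth, $q$ times in total. Sort strip $h$ in the order in which the $h$-th traversal meets its destinations, and cut it into groups of $b$ consecutive requests. That traversal meets the destinations of these groups one group after another, so it can be cut into their subwalks $B_j$.

The walk $A$ traverses $W_1$ back and forth, $p$ times in total, then does the same on $W_2$, and so on. Since $p$ is odd, it finishes $W_h$ where $W_{h+1}$ begins. Each traversal of $W_h$ visits every origin of strip $h$, and this strip has at most $p$ groups. Give these groups one traversal each, in order, and let the last group also take any spare traversals. This defines the subwalks $A_j$.

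The weights of $A$ and $B$ are as stated by construction. Finally, if $|p-\sqrt l|\le1$, then
$$p+q\le p+\frac{l+p-1}{p}=2\sqrt l+1+\frac{(p-\sqrt l)^2-1}{p}\le 2\sqrt l+1.\qquad\square$$

Unless stated otherwise, we use this choice of $p$. When $b=1$, the walk $A$ visits the origins in the same order as $B$ visits the destinations. Shortcutting both gives the following.

**Corollary 1.** *If a walk $W$ visits the endpoints of $l\ge1$ requests, then some path $P$ on exactly these requests has $\hat w(P)\le(2\sqrt l+1)\,w(W)$.*

The next lemma shows that the vehicles can be ignored while the groups are formed. The regular multigraph in its proof comes from Lemma 4 of ZXS.

**Lemma 3.** *Let $n=mk$. Given a partition of the requests into $m$ groups of size $k$, with trips of total weight $D$, one minimum-cost bipartite matching yields a solution of weight at most $\mathrm{OPT}+2D$.*

*Proof.* Consider a group $R$ with trip $(A,B)$, where $A$ runs from $x$ to $y$ and $B$ starts at $z$. A vehicle $u$ can serve $R$ by going to $x$, collecting the requests along $A$, going to $z$, and delivering them along $B$. Visits at which it does nothing can be shortcut. The route weighs at most
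$$c(u,R):=w(u,x)+w(A)+w(y,z)+w(B).$$
We match vehicles to groups at minimum total cost $c$.

For every $i\in R$, we have
$$w(u,x)\le w(u,s_i)+w(s_i,x),\qquad w(y,z)\le w(y,s_i)+w(s_i,t_i)+w(t_i,z).$$
Also $w(x,s_i)+w(s_i,y)\le w(A)$ and $w(t_i,z)\le w(B)$. If moreover $i\in R_u^*$, then $I_u^*$ visits $u,s_i,t_i$ in this order. Hence
$$c(u,R)\le w(I_u^*)+2w(A)+2w(B)\qquad\text{whenever }R\cap R_u^*\ne\emptyset.\tag{1}$$

For each request, draw an edge between its vehicle in the optimal solution and its group. Since $n=mk$, every $R_u^*$ has size $k$, so this bipartite multigraph is $k$-regular. It therefore has a perfect matching. Summing (1) over that matching gives cost at most $\mathrm{OPT}+2D$. $\square$

### The First Algorithm

ALG.A is essentially the first algorithm of ZXS, with simpler routes. Lemma 2 appears only in its analysis. Let $\mathcal B_1$ consist of the subsets of $[n]$ whose size is divisible by $k$. This family is proper because $k$ divides $n$.

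> **Algorithm 1: ALG.A**
> 1. Apply Lemma 1 to $([n],\hat w)$ and $\mathcal B_1$.
> 2. Cut each tour into paths of $k$ requests. Each path $i_1\dots i_k$ is a group, with trip $(s_{i_1}\dots s_{i_k},\ t_{i_1}\dots t_{i_k})$.
> 3. Assign the groups to vehicles by Lemma 3.

**Theorem 1.** *If $n=mk$, then ALG.A returns a solution of weight at most $(16\sqrt k+9)\,\mathrm{OPT}$.*

*Proof.* Apply Corollary 1 to each route $I_u^*$ and its $k$ requests. The resulting paths form a $\mathcal B_1$-forest of $\hat w$-weight at most $(2\sqrt k+1)\,\mathrm{OPT}$. The tours of Step 1 weigh at most 4 times as much. The weight of each trip equals the $\hat w$-weight of its path, so Lemma 3 applies with $D\le4(2\sqrt k+1)\,\mathrm{OPT}$. $\square$

### The Second Algorithm

ALG.B carries out the construction of Lemma 2. Let $\mathcal B_2$ consist of the sets $\{s_i,t_i: i\in J\}$ with $J\in\mathcal B_1$. This is a proper family on $S\cup T$, since complements and disjoint unions of such sets correspond to those of the sets $J$.

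> **Algorithm 2: ALG.B**
> 1. Apply Lemma 1 to $(S\cup T,w)$ and $\mathcal B_2$.
> 2. Apply Lemma 2 with $b=k$ to each tour, obtaining groups and trips.
> 3. Assign the groups to vehicles by Lemma 3.

**Theorem 2.** *If $n=mk$, then ALG.B returns a solution of weight at most $(16\sqrt m+9)\,\mathrm{OPT}$.*

*Proof.* Shortcut each $I_u^*$ to a path on the endpoints of $R_u^*$. These paths form a $\mathcal B_2$-forest, so the tours of Step 1 weigh at most $4\,\mathrm{OPT}$ in total. Each tour consists of the endpoints of $lk$ requests for some $l\le m$. By Lemma 2, we may apply Lemma 3 with $D\le4(2\sqrt m+1)\,\mathrm{OPT}$. $\square$

In both algorithms, Step 1 takes $\mathcal O(n^2\log n)$ time. Step 2 only sorts lists and writes down walks with $\mathcal O(n\sqrt m)$ edges in total. The matching takes $\mathcal O(m^3)$ time. Running ALG.A when $k\le m$ and ALG.B otherwise proves the main theorem.

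**Theorem 3.** *The RSAP with $n=mk$ has a deterministic $\mathcal O(n^3)$-time algorithm with approximation ratio*
$$16\sqrt{\min\{k,\,n/k\}}+9\ \le\ 16\sqrt[4]{n}+9.$$

**Remark 1** (explicit constants; not needed for Theorem 3). ZXS state the ratios $1+56(k-1)^{5/2}/k^2$ and $1+\sqrt{288m}$. Our leading constants are smaller, but our additive term is larger. A small adjustment matches or improves their ratios for every $k$ and $m$.

As in ZXS, let the vehicle traverse $B$ in the cheaper direction. One end of $B$ lies within $w(B)/2$ of $t_i$, so $2w(B)$ in (1) becomes $\frac32w(B)$. In ALG.A, use the metric $2w(s_i,s_j)+\frac32w(t_i,t_j)$. Also cut each tour at the best of its $k$ offsets, which removes at least a $1/k$ fraction of its weight. The same proofs now give the ratios
$$1+\Big(1-\frac1k\Big)g(k)\quad\text{and}\quad 1+\max_{l\le m}g(l),\qquad\text{where } g(l)=\min_{p\ge1\text{ odd}}\big(8p+6\lceil l/p\rceil\big).$$

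We have $g(l)\le\sqrt{288\,l}$ for all $l$. For $l=1,\dots,7$, taking $p\in\{1,3\}$ gives the values $14,20,26,32,36,36,42$. For $l\ge8$, our usual choice of $p$ gives $6(p+q)+2p\le14\sqrt l+8\le\sqrt{288\,l}$. This settles the second ratio. The first follows because $\sqrt{288}\le56(1-1/k)^{3/2}$ for $k\ge2$, while for $k=1$ both their ratio and ours equal 1.

## An Algorithm for Case $n<mk$

Following ZXS, we reduce this case to the *airport and railway problem* (ARP). Its input is a metric on $N$ points, an opening cost for each point, and a capacity $K$. A solution is a spanning forest in which each tree has at most $K$ points, one of which is opened. The objective is the weight of the forest plus the opening costs. Salavatipour and Tian (2025) give a polynomial-time $\mathcal O(\log N)$-approximation, based on randomized tree embeddings.

Regard each vehicle $u$ as an extra request with $s_u=t_u=u$. This extends $\hat w$ to $U\cup[n]$. Let $M$ be the sum of all pairwise $\hat w$-distances.

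> **Algorithm 3: ALG.C**
> 1. Approximately solve the ARP on $(U\cup[n],\hat w)$ with $K=k+1$ and opening costs $0$ on $U$ and $M$ on $[n]$.
> 2. If a point of $[n]$ is opened, replace the solution by any solution that opens only vehicles.
> 3. Double and shortcut each tree to a tour $u\,i_1\dots i_r\,u$ on its opened vehicle and its points of $[n]$. Give $u$ the route $u\,s_{i_1}\dots s_{i_r}\,u\,t_{i_1}\dots t_{i_r}$. Unopened vehicles stay idle.

**Theorem 4.** *Let $n\le mk$. With an $\alpha$-approximation for the ARP, ALG.C has ratio $2\alpha(2\sqrt{k+1}+1)$, in expectation if the ARP guarantee is in expectation. In particular, the algorithm of Salavatipour and Tian gives the ratio $\mathcal O(\sqrt k\log\max\{n,m\})$.*

*Proof.* Apply Corollary 1 to each route $I_u^*$ and the at most $k+1$ requests in $R_u^*\cup\{u\}$. Opening $u$ on each resulting path gives an ARP solution of cost at most $(2\sqrt{k+1}+1)\,\mathrm{OPT}$. Step 1 loses a factor of at most $\alpha$.

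The replacement in Step 2 is obtained by attaching at most $k$ requests to each vehicle. It costs at most $M$, so it does not increase the cost. In Step 3 we have $r\le k$, and each route weighs at most the $\hat w$-weight of its tour, which is at most twice that of its tree. $\square$

A recent preprint of Zhao and Xiao (2026b) gives $\alpha=\mathcal O(1)$. With that result, either Theorem 4 or the original reduction of ZXS yields the ratio $\mathcal O(\sqrt k)$.

## Conclusion and Discussion

The two square-root guarantees for the RSAP are one statement about walks, used at two group sizes. Applied to the optimal routes with groups of size 1, it gives $\mathcal O(\sqrt k)$. Applied to computed tours with groups of size $k$, it gives $\mathcal O(\sqrt{n/k})$ when $n=mk$. Our argument does not improve the asymptotic ratios, and we have not evaluated the algorithms experimentally.
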